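# Complement Sketches: Asymptotically One Multiplication per Parameter for Every Weight Tying at Fixed Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sketch Structured Transform (SS1) ties weights only within a neuron, so a layer with $m$ parameters costs $m$ multiplications. Tying across neurons, as in HashedNets and ROAST, is regarded as saving memory alone. We ask which tying patterns admit the multiplication count of SS1. For wide layers at fixed compression, all of them do, to first order. After one-time preprocessing, any $K\times N$ layer whose weights are signed copies of $m$ parameters can be applied exactly with $m+O(KN/\min(K,N)^{\delta})$ multiplications and $O(KN)$ additions, where $\delta=1/6500$. No bilinear algorithm uses fewer than $m$ multiplications if every parameter occurs. For ROAST's tiled hashing at fixed compression, the total operation count falls to $(2+o(1))m$ as the tile size and the number of tiles per side grow. For fully random scalar hashing of an $n\times n$ layer with $n\le m\le n^2$, we show that $\Omega(n^2)$ linear operations remain necessary. The results are asymptotic, and we claim no speedup at current layer sizes.

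## 1 Introduction

Randomized parameter sharing (RPS) compresses a linear layer by hashing its $KN$ weights into a memory of $m=KN/c$ parameters [2, 3]. The usual implementation still performs $KN$ multiplications. Saedi et al. [1, §3.1] attribute this to the location of the ties: a random hash rarely ties two weights of one neuron, so the distributive law has nothing to act on. Their layer, SS1, confines each parameter to one neuron and needs only $m$ multiplications.

Is this restriction necessary? The neurons of a layer are evaluated together, and one product can serve several of them. But sending $z(x_i+x_{i'})$ to two outputs creates two unwanted terms for two wanted ones. Sharing one product among $c$ tied weights creates $c(c-1)$ unwanted terms, at positions dictated by the hash.

We take the choice of these positions away from the hash. We sort the weights into buckets of our own choosing and write each weight as its whole bucket minus the other members. A parameter is then multiplied by the *other members* of the buckets in which it occurs. With suitable buckets, the unwanted terms of all parameters fall on one small set of positions, where they can be cancelled cheaply.

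Let $n=\min(K,N)$ and $\delta=1/6500$. Our findings are as follows.

- **Every tying pattern** can be evaluated, after preprocessing, with $m+O(KN/n^\delta)$ multiplications and $O(KN)$ additions. If all parameters occur and $c=o(n^\delta)$, the bilinear complexity is therefore $(1+o(1))m$ (Theorem 1).
- Products must combine parameters. For a fully random square layer with $c\le n$, algorithms whose products each involve one parameter or one position need $\Omega(m\sqrt c)$ multiplications, with probability at least $0.9$ (Theorem 2).
- In the same random setting, linear circuits need $\Omega(n^2)$ gates with high probability, so our total operation count has the optimal order (Theorem 3).
- With many large tiles, the extra additions become negligible. At fixed compression, a ROAST layer then has the same leading-order operation count as SS1 (Corollary 4).

## 2 Related Work and Background

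**Repeated weights:** Summing the inputs that meet equal weights within a neuron underlies the feature-hashing view of HashedNets [2], the UCNN accelerator [4], and SS1 [1]. For a fully random hash, it removes only an $O(c/N)$ fraction of the multiplications in expectation. The mailman algorithm [5] exploits small alphabets and gains at most a constant factor when $m$ is polynomial in $n$. We know of no earlier $O(m)$ bound, with a constant independent of $c$, for arbitrary tyings of wide layers.

**Structured bilinear maps:** Optimal multiplication counts are known for symmetric, Toeplitz and several other algebraic tyings [6]. Applying a dense matrix to a small batch is also a tied layer. Brockett and Dobkin [7] obtained $n^2+o(n^2)$ multiplications in that case, and Coppersmith [8] obtained $n^{2+o(1)}$ for a batch size that is a small power of $n$. Recent work shares products among the entries of thin matrix products [9]. These results use the algebraic form of the pattern, which a hash does not provide.

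**Aggregation and sparse correction:** Multiplying sums and cancelling the cross terms is Pan's method of aggregation [10]. Absorbing cross terms in one common sparse graph appears in the pointer-jumping protocols of Pudlák, Rödl and Sgall [11] and Brody and Sanchez [12]. We also borrow a geometric idea from Alon, Moitra and Sudakov [13], who build on Fox and Loh [14]: high-dimensional points correlated with a common center are usually correlated with each other, although correlated pairs are rare. Our new ingredients are the complement identity (Lemma 1) and a center shared by an input, an output and a parameter (Lemma 2). Theorem 2 shows that aggregating each parameter separately and correcting position by position cannot give our bound.

### 2.1 Tied layers and their cost

As in [1], a layer computes $\mathbf y^\top=\mathbf x^\top\mathbf W$ with $\mathbf W\in\mathbb R^{K\times N}$. A *tied layer* has the form

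$$\mathbf W(\mathbf z)=\sum_{e\in\mathcal E}\mathbf u_e\,z_{h(e)}\,\mathbf v_e,\qquad \mathbf z\in\mathbb R^m. \tag{1}$$

Each *term* $e$ has a position $(i(e),j(e))$. The column $\mathbf u_e$ is plus or minus the $i(e)$-th unit vector, and the row $\mathbf v_e$ is the $j(e)$-th unit vector. The layer has *multiplicity* $t\ge1$ if no position carries more than $t$ terms.

A *hashed layer* has exactly one term per position, so $\mathbf W[i,j]=\pm z_{h(i,j)}$. Its compression is $c=KN/m$. The hash is *fully random* if the values $h(i,j)$ are independent and uniform.

A *bilinear algorithm* with $R$ multiplications is an identity

$$\mathbf W(\mathbf z)=\sum_{r=1}^R\mathbf p_r\,\lambda_r(\mathbf z)\,\mathbf q_r \tag{2}$$

with fixed columns $\mathbf p_r$, rows $\mathbf q_r$ and linear forms $\lambda_r$. The coefficients $\lambda_r(\mathbf z)$ are computed once and stored. The least possible $R$ is the tensor rank $R(\mathbf W)$.

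## 3 The Complement Sketch

### 3.1 Sharing a product across neurons

A simple construction already saves multiplications. Let $K$ and $N$ be even, split $\mathbf W$ into four equal blocks, and evaluate the two diagonal blocks entry by entry. Pair an occurrence $e$ of $z_k$ in the upper right block with an occurrence $f$ in the lower left block. One product, $(\mathbf u_e+\mathbf u_f)z_k(\mathbf v_e+\mathbf v_f)$, covers both. Its cross terms lie in the diagonal blocks, where adjusting the stored coefficients cancels them.

If $z_k$ occurs $A$ and $A'$ times in the two off-diagonal blocks, it costs $\max(A,A')$ products. For a fully random hash, $\mathbb E(A+A')=\mathbb E(A-A')^2=c/2$. The expected total is therefore at most $(3/4+1/\sqrt{8c})KN$, which is $\frac78KN$ at $c=8$.

### 3.2 Replacing a term by its complement

**Groups and buckets:** We use two partitions of $\mathcal E$. The first consists of *groups*, and all terms of a group $\pi$ have the same parameter $z_\pi$. The second consists of *buckets* and is unrestricted. Write $\pi(e)$ and $\ell(e)$ for the group and bucket of $e$. The other members of $\ell(e)$ are the *mates* of $e$. Define

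$$\mathbf U_\ell=\sum_{e\in\ell}\mathbf u_e,\qquad \mathbf V_\ell=\sum_{e\in\ell}\mathbf v_e,\qquad \zeta_\ell=\sum_{e\in\ell}z_{h(e)},$$

$$\bar{\mathbf u}_e=\mathbf U_{\ell(e)}-\mathbf u_e,\qquad \bar{\mathbf v}_e=\mathbf V_{\ell(e)}-\mathbf v_e.$$

**Cross positions:** Let $S$ be the set of positions $(i(f),j(f'))$ such that either

1. $f$ and $f'$ are mates, or
2. $f$ is a mate of $e$ and $f'$ is a mate of $e'$, for two distinct terms $e,e'$ of one group.

**Lemma 1** *For any groups and buckets,*

$$\mathbf W=\sum_\ell\mathbf U_\ell\,\zeta_\ell\,\mathbf V_\ell-\sum_\pi\Big(\sum_{e\in\pi}\bar{\mathbf u}_e\Big)z_\pi\Big(\sum_{e\in\pi}\bar{\mathbf v}_e\Big)+\mathbf C, \tag{3}$$

*where $\mathbf C$ is supported on $S$ and its entries are integer linear forms in $\mathbf z$.*

Identity (3) uses one multiplication per bucket, one per group and one per cross position. Algorithm 1 evaluates it without listing the mates of any term.

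**Algorithm 1** ComplementSketch($\mathbf x$)

**Require:** groups, buckets, and the stored coefficients $z_\pi$, $\zeta_\ell$, $\mathbf C$

**Ensure:** $\mathbf y^\top=\mathbf x^\top\mathbf W$

1. For each bucket, set $X_\ell=\sum_{e\in\ell}\mathbf x^\top\mathbf u_e$.
2. For each group, set $D_\pi=\big(\sum_{e\in\pi}(X_{\ell(e)}-\mathbf x^\top\mathbf u_e)\big)z_\pi$.
3. For each bucket, set $Y_\ell=X_\ell\zeta_\ell-\sum_{e\in\ell}D_{\pi(e)}$.
4. Return $\mathbf y^\top=\sum_e(Y_{\ell(e)}+D_{\pi(e)})\mathbf v_e+\mathbf x^\top\mathbf C$.

### 3.3 Choosing buckets by majority

Set

$$\Lambda=tKN,\quad d=\lfloor\tfrac57\ln n\rfloor,\quad s=\lfloor\exp(d/4608)\rfloor,\quad T=2^d,\quad L=\lceil\Lambda/(sT)\rceil. \tag{4}$$

Split the terms of each parameter into as few groups of size at most $s$ as possible.

Draw independent uniform vectors in $\{\pm1\}^d$: one vector $\mathbf a_i$ for each input, $\mathbf b_j$ for each output, and $\mathbf w_\pi$ for each group. Give every term an independent uniform label $r_e\in\{1,\dots,L\}$. The *center* of $e$ is the coordinatewise majority

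$$\boldsymbol\omega_e=\operatorname{maj}(\mathbf a_{i(e)},\mathbf b_{j(e)},\mathbf w_{\pi(e)}).$$

Two terms share a bucket exactly when their centers and labels both agree.

**Lemma 2** *There are at most $m+\Lambda/s$ groups and at most $2\Lambda/s$ buckets, and $\mathbb E|S|\le22\Lambda/s$.*

The reason is a chain of correlations. A cross position of the second kind is linked by

$$\mathbf a_{i(f)}\;\sim\;\boldsymbol\omega_f=\boldsymbol\omega_e\;\sim\;\mathbf w_\pi\;\sim\;\boldsymbol\omega_{e'}=\boldsymbol\omega_{f'}\;\sim\;\mathbf b_{j(f')}.$$

Each of the four links has correlation $1/2$, so the two ends typically have correlation at least about $1/16$. Few input-output pairs are that strongly correlated. The cross positions of different parameters must therefore overlap heavily.

## 4 Theoretical Aspects of the Complement Sketch

All proofs are in Appendix B.

**The tying pattern does not affect the leading term:** Lemmas 1 and 2 give our main result.

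**Theorem 1** *Let $\delta=1/6500$ and $n=\min(K,N)$. For every tied layer with $m$ parameters and multiplicity $t$, there are groups and buckets for which Algorithm 1 uses at most*

$$m+\frac{60\,tKN}{n^\delta}$$

*multiplications and stored coefficients, and at most $7tKN$ additions and subtractions. The groups and buckets do not depend on $\mathbf z$ and can be found in expected polynomial time.*

*In particular, every hashed layer in which all $m$ parameters occur satisfies*

$$m\le R(\mathbf W)\le(1+60c/n^\delta)\,m.$$

The pattern and its signs may be adversarial. Randomness is used only to find the algorithm, whose output is exact for all $\mathbf x$ and $\mathbf z$.

**Products must combine parameters:** Call an algorithm (2) *unmixed* if, in each product, either $\lambda_r$ is a multiple of one parameter or $\mathbf p_r\mathbf q_r$ has one nonzero entry. This class contains ordinary evaluation, SS1 and the construction of Section 3.1. It also contains every algorithm that writes each parameter's pattern as a low-rank matrix plus a correction, and evaluates the corrections entry by entry on a common support.

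**Theorem 2** *Let $K=N=n$ and $n\le m\le n^2$, and let the hash be fully random. With probability at least $0.9$, for every choice of signs, every unmixed algorithm uses at least $n^2/(200\sqrt c)=m\sqrt c/200$ multiplications.*

The bucket products in (3) escape this bound because each combines many parameters and many positions.

**The total operation count remains quadratic:** A *linear circuit* has gates $(u,v)\mapsto\alpha u+\beta v$, and its outputs are designated nodes. Its wiring and real constants may depend arbitrarily on $\mathbf W$.

**Theorem 3** *Let $K=N=n$ and $n\le m\le n^2$, and fix parameters with distinct absolute values. For a fully random hash, with probability $1-o(1)$ as $n\to\infty$, every linear circuit for $\mathbf x\mapsto\mathbf x^\top\mathbf W$ has more than $n^2/20$ gates, whatever the signs.*

In this sense the intuition of [1] is correct: fully random scalar hashing can save at most a constant factor in total work. By Theorem 1, however, the work that remains can consist mostly of additions.

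## 5 Applications

### 5.1 ROAST with the operation count of SS1

SS1 shares each input sketch among $B_N$ neurons and performs about $2m+KN/B_N$ operations per input vector. Its RPS baseline, ROAST [3], hashes tiles. Each $B\times B$ tile is, up to sign, a run of $B^2$ consecutive memory entries starting at a hashed offset. Tiles can overlap in memory without being equal. ROAST is ordinarily evaluated with about $2KN$ operations.

**Corollary 4** *Let $B$ divide $K$ and $N$, and put $n_B=\min(K,N)/B$. After preprocessing, a ROAST layer with a memory of $m$ scalars and arbitrary offsets can be applied exactly with*

$$2m+O\!\left(\frac{KN}{n_B^{\delta}}+\frac{KN}{B}\right)$$

*scalar operations in total. For fixed $c$, this is $(2+o(1))m$ as $B,n_B\to\infty$.*

Thus coalescing alone permits the asymptotic arithmetic saving of SS1, even when the ties cross neurons.

### 5.2 Small batches

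Applying a hashed layer to $M$ inputs is the tied layer $\mathbf I_M\otimes\mathbf W$, which has the same $m$ parameters and multiplicity one. By Theorem 1, the whole batch costs at most $m+60M^2KN/n^\delta$ multiplications. This is $(1+o(1))m$ when $cM^2=o(n^\delta)$. The phenomenon found by Brockett and Dobkin [7] for dense matrices therefore extends to every tying in this range.

**Limitations:** We have not optimized $\delta$, and the bound of Theorem 1 beats $KN$ only at widths far beyond those in use. We count exact arithmetic and do not analyze rounding, memory traffic or storage for the wiring. The stored coefficients must be recomputed when the parameters change. For $c$ of order $n^\delta$ or larger, our bounds do not determine the leading term.

## 6 Conclusion

SS1 obtains one multiplication per parameter by restricting where weights may be tied. We showed that, at fixed compression and growing width, every tying pattern attains this count to first order. For many large tiles, the saving extends to all arithmetic operations. The true order of the error term remains open, as does the existence of a useful kernel based on identity (3).

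## A Anticipated Questions

1. **Does Theorem 1 hold for every linear parametrization?** No. The $K\times N\times m$ tensors of rank at most $R$ form a set of dimension at most $R(K+N+m)$. If each weight is an independent Gaussian combination of all the parameters, then almost surely $R\ge KNm/(K+N+m)\ge KN-c(K+N)$. The sparsity of a hash is essential.

2. **What about the backward pass?** Identity (2) decomposes the trilinear form $\mathbf x^\top\mathbf W(\mathbf z)\mathbf y$. The gradients with respect to $\mathbf x$ and $\mathbf z$ therefore each have the same bilinear complexity as the forward pass. We do not claim $O(KN)$ additions for the parameter gradient.

## B Theoretical Results

### B.1 Proof of Lemma 1

Fix a group $\pi$ and write $z=z_\pi$. For $e\in\pi$,

$$\mathbf U_{\ell(e)}z\mathbf V_{\ell(e)}=\mathbf u_ez\mathbf v_e+\mathbf u_ez\bar{\mathbf v}_e+\bar{\mathbf u}_ez\mathbf v_e+\bar{\mathbf u}_ez\bar{\mathbf v}_e.$$

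Summing over $e\in\pi$ and rearranging gives

$$\sum_{e\in\pi}\mathbf u_ez\mathbf v_e=\sum_{e\in\pi}\mathbf U_{\ell(e)}z\mathbf V_{\ell(e)}-\Big(\sum_{e\in\pi}\bar{\mathbf u}_e\Big)z\Big(\sum_{e\in\pi}\bar{\mathbf v}_e\Big)+\mathbf C_\pi,$$

where

$$\mathbf C_\pi=\sum_{\substack{e,e'\in\pi\\e\ne e'}}\bar{\mathbf u}_ez\bar{\mathbf v}_{e'}-\sum_{e\in\pi}(\mathbf u_ez\bar{\mathbf v}_e+\bar{\mathbf u}_ez\mathbf v_e).$$

The first sum in $\mathbf C_\pi$ is supported on cross positions of the second kind. The other sum is supported on those of the first kind. Summing over groups proves (3) with $\mathbf C=\sum_\pi\mathbf C_\pi$. No factors were commuted, so the identity also holds for matrix-valued parameters. ∎

### B.2 Proof of Lemma 2

**Parameters:** Since $4/4608+2\ln2<7/5$, the choices (4) give

$$s^4T^2\le n,\qquad \Lambda/(TL)\le s,\qquad |\mathcal E|\le\Lambda,\qquad n^2\le\Lambda. \tag{5}$$

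A parameter with $k$ terms produces $\lceil k/s\rceil$ groups, so there are at most $m+\Lambda/s$ groups. There are at most $TL\le\Lambda/s+T\le2\Lambda/s$ buckets.

**Correlated positions:** We use Hoeffding's inequality. A sum of $d$ independent $\pm1$-valued variables exceeds its mean by at least $\lambda d$ with probability at most $\exp(-\lambda^2d/2)$, and the same holds for the lower tail. Let

$$G=\{(i,j):\langle\mathbf a_i,\mathbf b_j\rangle\ge d/48\}.$$

Taking $\lambda=1/48$ gives $\mathbb E|G|\le KN\exp(-d/4608)\le\Lambda/s$. Taking $\lambda=1/24$ gives the following fact.

$(\ast)$ If $d$ independent signs each have mean at least $1/16$, their sum is below $d/48$ with probability at most $\exp(-d/1152)\le s^{-4}$.

It remains to show that $\mathbb E|S\setminus G|\le21\Lambda/s$.

**Majority:** For signs $a,b,w$, we have $\operatorname{maj}(a,b,w)=(a+b+w-abw)/2$. Distinct monomials in independent uniform signs are orthonormal. Hence, in any one coordinate,

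$$\mathbb E\,\omega_e=0,\qquad \mathbb E[a_{i(e)}\omega_e]=\mathbb E[b_{j(e)}\omega_e]=\tfrac12. \tag{6}$$

Moreover, $\mathbb E[\omega_e\omega_{e'}]$ is one quarter of the number of monomials common to the two expansions. Terms of one group share the monomial $w$, so

$$\mathbb E[\omega_e\omega_{e'}]\ge\tfrac14\quad\text{if }\pi(e)=\pi(e'). \tag{7}$$

This holds whether or not $e$ and $e'$ also share an input or an output.

Call two terms *adjacent* if they share an input, an output or a group. Each term is adjacent to at most $tN+tK+s\le3\Lambda/n$ terms, including itself. Adjacency is fixed before any random choice is made.

**Cross positions of the first kind:** Consider an ordered pair of distinct terms $f,f'$.

Suppose they are not adjacent. Their centers are then independent and uniform, so they are mates with probability $1/(TL)$. Condition on this event. The labels are independent of the vectors, and equality of centers is a separate condition on each coordinate. The $d$ coordinates therefore remain independent.

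In one coordinate, the condition has indicator $(1+\omega_f\omega_{f'})/2$ and probability $1/2$. By (6), the conditional mean of $a_{i(f)}b_{j(f')}$ is

$$\mathbb E[a_{i(f)}b_{j(f')}(1+\omega_f\omega_{f'})]=\tfrac14.$$

By $(\ast)$, the nonadjacent pairs contribute at most $\Lambda^2(TL)^{-1}s^{-4}\le\Lambda/s$ to $\mathbb E|S\setminus G|$.

There are at most $3\Lambda^2/n$ adjacent pairs of distinct terms, and each has equal labels with probability $1/L$. By (5), they contribute at most $3\Lambda sT/n\le3\Lambda/s$.

**Cross positions of the second kind:** Consider quadruples $(e,e',f,f')$ in which $e\ne e'$ share a group, $f\ne e$, and $f'\ne e'$. There are at most $\Lambda s$ choices of $(e,e')$. Call a quadruple *active* if $\ell(f)=\ell(e)$ and $\ell(f')=\ell(e')$. Call it *separated* if $f$ and $f'$ are not adjacent to each other and neither is adjacent to $e$ or $e'$.

For a separated quadruple, the three vectors of $f$, the three vectors of $f'$, and the vectors of $e,e'$ form three independent families. It is therefore active with probability $(TL)^{-2}$. Conditioned on activity, the coordinates again remain independent.

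In one coordinate, the condition has indicator $(1+\omega_f\omega_e)(1+\omega_{f'}\omega_{e'})/4$ and probability $1/4$. The conditional mean of $a_{i(f)}b_{j(f')}$ is

$$\mathbb E\big[a_{i(f)}b_{j(f')}(1+\omega_f\omega_e)(1+\omega_{f'}\omega_{e'})\big]
=\mathbb E[a_{i(f)}\omega_f]\;\mathbb E[b_{j(f')}\omega_{f'}]\;\mathbb E[\omega_e\omega_{e'}]\ge\tfrac1{16}.$$

The other three terms of the expansion vanish because each contains an independent factor of mean zero. The inequality follows from (6) and (7). By $(\ast)$, the separated quadruples contribute at most

$$\Lambda s\cdot\Lambda^2(TL)^{-2}\cdot s^{-4}\le\Lambda/s.$$

A quadruple that is not separated has at least one of five possible adjacencies. There are thus at most $\Lambda s\cdot5\cdot3\Lambda^2/n$ such quadruples. Activity requires $r_f=r_e$ and $r_{f'}=r_{e'}$. These equations hold with probability $L^{-2}$ unless $\{e,f\}=\{e',f'\}$, which means $(f,f')=(e',e)$. Excluding that case, the contribution is at most

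$$\frac{15\Lambda s}{n}\Big(\frac{\Lambda}{L}\Big)^2\le\frac{15\Lambda s^3T^2}{n}\le\frac{15\Lambda}{s}.$$

The excluded case contributes at most $\Lambda s/L\le s^2T\le\Lambda/s$.

Altogether, $\mathbb E|S\setminus G|\le(1+3+1+15+1)\Lambda/s=21\Lambda/s$. ∎

### B.3 Proof of Theorem 1

**Correctness:** Multiplying (3) on the left by $\mathbf x^\top$ gives

$$\mathbf x^\top\mathbf W=\sum_\ell X_\ell\zeta_\ell\mathbf V_\ell-\sum_eD_{\pi(e)}(\mathbf V_{\ell(e)}-\mathbf v_e)+\mathbf x^\top\mathbf C.$$

The coefficient of $\mathbf V_\ell$ is $Y_\ell$, so this is the value returned in step 4.

**Multiplications:** By Lemma 2 and Markov's inequality, $|S|\le23\Lambda/s$ with probability at least $1/23$. The set $S$ can be computed in polynomial time, so we resample until this holds. The total number of groups, buckets and cross positions is then at most $m+26\Lambda/s$. Since $5/(7\cdot4608)>\delta$,

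$$s\ge\tfrac12\exp(d/4608)\ge\tfrac12\exp(-1/4608)\,n^\delta\ge0.49\,n^\delta.$$

This gives the stated bound, with one stored coefficient per multiplication.

**Additions:** The four steps use at most $\Lambda$, $2\Lambda$, $\Lambda$ and $2\Lambda+|S|$ additions and subtractions. Since $|S|\le KN\le\Lambda$, the total is at most $7\Lambda$.

**Lower bound:** Write a hashed layer as $\sum_kz_k\mathbf E_k$. If all parameters occur, the matrices $\mathbf E_k$ have disjoint nonempty supports and are linearly independent. By (2), they lie in the span of $R$ matrices, so $R\ge m$. ∎

### B.4 Proof of Theorem 2

Write $\mathbf W=\sum_kz_k\mathbf E_k$ and fix an unmixed algorithm. Let $S_0$ be the set of positions of its single-entry products. Assign each remaining product to its parameter, and let $z_k\mathbf L_k$ be the sum of those assigned to $z_k$. Then $\mathbf L_k=\mathbf E_k$ outside $S_0$, and

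$$R\ge|S_0|+\sum_k\operatorname{rank}\mathbf L_k.$$

Two positions $(i,j')$ and $(i',j)$ in distinct rows and columns have *corners* $(i,j)$ and $(i',j')$. Form a graph on the positions outside $S_0$. Join two positions with the same hash value $k$ if they share a row or column, if a corner has hash value $k$, or if a corner lies in $S_0$.

In an independent set of this graph, the positions with hash value $k$ select a diagonal submatrix of $\mathbf L_k$ with nonzero diagonal. Thus $R$ is at least the independence number.

We now bound the number of edges for all $S_0$ at once. Let $Y_1$ count the equal-hash pairs that share a row or column. Let $Y_2$ count those with a corner of the same hash value. Then

$$\mathbb EY_1\le n^3/m\le n^2,\qquad \mathbb EY_2\le n^4/m^2\le n^2.$$

The number of equal-hash pairs with corner $(i,j)$ is

$$\mu_{ij}=\#\{(i',j'):i'\ne i,\ j'\ne j,\ h(i,j')=h(i',j)\}.$$

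This is a sum of $(n-1)^2$ pairwise independent indicators of mean $1/m$. Its mean $\bar\mu$ and its variance are therefore at most $c$. The inequality $|x|\le c+x^2/(4c)$ gives $\mu_{ij}\le2c+(\mu_{ij}-\bar\mu)^2/(4c)$. Hence the graph has at most $2c|S_0|+Y$ edges, where

$$Y=Y_1+Y_2+\frac1{4c}\sum_{i,j}(\mu_{ij}-\bar\mu)^2.$$

The variable $Y$ depends only on the hash, and $\mathbb EY\le9n^2/4$. With probability at least $0.9$, we have $Y\le23n^2$. Assume this event.

If $|S_0|\ge n^2/(2\sqrt c)$, the claim follows. Otherwise, the graph has between $n^2/2$ and $n^2$ vertices and at most $(\sqrt c+23)n^2$ edges. By Turán's theorem, a graph with $v$ vertices and $q$ edges has an independent set of size at least $v^2/(v+2q)$. Consequently,

$$R\ge\frac{n^4/4}{(47+2\sqrt c)n^2}\ge\frac{n^2}{196\sqrt c}.\qquad∎$$

### B.5 Proof of Theorem 3

We use the zero-pattern bound of [15]. For $J$ polynomials of degree at most $D$ in $v$ variables, the set of polynomials vanishing at a point takes at most $\binom{JD+v}{v}$ different values as the point varies.

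Let $\sigma=\lfloor n^2/20\rfloor$, and pad smaller circuits to exactly $\sigma$ gates. For large $n$, there are at most $(n+\sigma)^{2\sigma+n}\le n^{4\sigma+2n}$ choices of wiring and outputs. For each choice, the entries of the computed matrix are polynomials of degree at most $\sigma$ in the $2\sigma$ gate constants.

Consider the polynomials $\mathbf W[i,j]^2-z_k^2$. There are at most $n^4$ of them, each of degree at most $2\sigma$. They have at most

$$\binom{2\sigma(n^4+1)}{2\sigma}\le\big(3(n^4+1)\big)^{2\sigma}$$

zero patterns. If the circuit computes a hashed layer, its zero pattern determines the hash, because the values $z_k^2$ are distinct.

Therefore at most $n^{(12+o(1))\sigma}=n^{(0.6+o(1))n^2}$ hashes admit such a circuit for any choice of signs. There are $m^{n^2}\ge n^{n^2}$ equally likely hashes, which proves the theorem. ∎

### B.6 Proof of Corollary 4

Extend the memory periodically by $B^2-1$ entries to allow wraparound. Write it row by row into a matrix $\mathbf H$ with $B$ columns. After padding with zeros, cut $\mathbf H$ into $m'\le m/B^2+2$ blocks $\mathbf Z_k$ of size $B\times B$. We take tiles to be read in row-major order; the column-major case is symmetric.

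Consider a tile with offset $pB+q$, where $0\le q<B$. Up to the tile's sign, its entry $(\alpha,\beta)$, for $0\le\alpha,\beta<B$, is

$$\begin{cases}\mathbf H[p+\alpha,\ q+\beta]&\text{if }q+\beta<B,\\ \mathbf H[p+\alpha+1,\ q+\beta-B]&\text{otherwise.}\end{cases}$$

Each case reads from $B$ consecutive rows and so meets at most two blocks. The tile is thus a sum of at most four matrices $\mathbf P\mathbf Z_k\mathbf Q$, where $\mathbf P$ and $\mathbf Q$ are signed partial permutation matrices.

The layer now has the form (1) on a $(K/B)\times(N/B)$ grid, with $m'$ matrix-valued parameters and multiplicity $4$. Here $\mathbf u_e$ is a block column whose only nonzero block is $\mathbf P$, and $\mathbf v_e$ is a block row whose only nonzero block is $\mathbf Q$. Applying them only moves, drops or negates coordinates. Lemma 1 holds for matrix-valued parameters, and Lemma 2 concerns only positions and groups. The counts in B.3 therefore apply on this grid.

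Algorithm 1 performs at most $m'+240KN/(B^2n_B^\delta)$ vector-tile products, each costing fewer than $2B^2$ scalar operations. It also performs at most $28KN/B^2$ additions of vectors of length $B$. The total is at most

$$2m+4B^2+\frac{480KN}{n_B^\delta}+\frac{28KN}{B}.$$

Since $B^2\le KN/n_B^2$, this is the stated bound. ∎
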